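\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=footnotesize]{caption}
\usepackage{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{OPT}

\title{A Short Proof of the $2.755$ Lower Bound\\ for Deterministic Truthful Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit makespan minimization on $n$ selfish unrelated machines. Giannakopoulos,
Hammerl and Po\c{c}as [Algorithmica'21] proved lower bounds on the approximation ratio
of deterministic truthful mechanisms that grow from $2.414$ (for $n=3$) to $2.755$
(for $n\to\infty$). We give a short, self-contained proof of their theorem. It uses
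only weak monotonicity, has two cases, and needs no optimization of parameters. As in
their statement, the number of tasks is unrestricted. The same argument gives $2.618$
for three machines, $2.839$ for four, and $3$ in the limit. The tight bound is known
to be $n$, so the contribution is the simplicity of the proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the scheduling problem of Nisan and Ronen~\cite{NR01}, tasks must be distributed
among $n$ machines whose processing times are private. A mechanism pays the machines
so that none of them gains by misreporting, and it tries to keep the makespan small.
Nisan and Ronen showed that the best approximation ratio of a deterministic truthful
mechanism lies between $2$ and $n$, and conjectured that it equals $n$.

The first improvements came from following a mechanism through a few explicit cost
matrices. Christodoulou, Koutsoupias and Vidali~\cite{CKV09} obtained $1+\sqrt2$ for
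three machines, and Koutsoupias and Vidali~\cite{KV13} obtained $2.618$ for
$n\to\infty$. Giannakopoulos, Hammerl and Po\c{c}as~\cite{GHP21} proved the bounds in
the first line of \cref{table:bounds}, which increase to the real solution
$\rho^\ast\approx2.755$ of
\begin{equation}\label{eq:cubic}
(\rho-1)(\rho-2)^2=1.
\end{equation}
This is the theorem that we reprove. Its original proof has three cases and two
coupled parameters, whose values come from a nonlinear programme. Dobzinski and
Shaulker~\cite{DS20} then reached $2.8019$ for $n\to\infty$, by combining the
construction of~\cite{KV13} with a three-machine block that has a case analysis of its
own. With many individually tuned blocks they came arbitrarily close to $3$.

Larger bounds have needed heavier tools. Christodoulou, Koutsoupias and Kov\'acs proved
$1+\sqrt{n-1}$~\cite{CKK21} and finally $n$~\cite{CKK23}, using a characterization of
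two-machine mechanisms and probabilistic arguments. Recently, a bound of $(n+1)/2$ was
shown even for randomized mechanisms~\cite{ACKKS26,WXZ26,Li26}, by averaging a
mechanism over padded instances and analysing a limit. Each of these bounds exceeds
$\rho^\ast$ once $n\geq5$, but their proofs are much longer than that of~\cite{GHP21}.

\subsection{Our Results and Techniques}\label{sec:results}

For $n\geq3$, let $a_n$ be the positive solution of
\begin{equation}\label{eq:a}
a=1+a^{-1}+\dots+a^{-(n-2)}.
\end{equation}
The right-hand side decreases in $a$, exceeds $1$ at $a=1$ and is below $2$ at $a=2$.
So $a_n$ is unique and lies in $(1,2)$. We show that no deterministic truthful
mechanism for $n$ machines and arbitrarily many tasks has a ratio below $1+a_n$
(\cref{th:main}). This implies the theorem of~\cite{GHP21} for every $n\geq3$, and
four machines already suffice to pass $\rho^\ast$ (\cref{cor:ghp}). It also recovers
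the limiting bound of~\cite{DS20}. Our instances do have more tasks than the $2n-1$
used in~\cite{GHP21}; for their bounds, $3n+200$ are enough.

\begin{table}[t]
\[
\begin{array}{l c c c c c c c c}
\toprule
n & 3 & 4 & 5 & 6 & 7 & 8 & \dots & \infty\\
\midrule
\text{Giannakopoulos et al.} & 2.414 & 2.618 & 2.711 & 2.739 & 2.746 & 2.750 & \dots & 2.755\\
\text{Our proof }(1+a_n) & 2.618 & 2.839 & 2.927 & 2.965 & 2.983 & 2.991 & \dots & 3\\
\bottomrule
\end{array}
\]
\caption{The lower bounds of~\cite{GHP21} and those of \cref{th:main} (rounded down),
for $n$ machines and an unrestricted number of tasks.}
\label{table:bounds}
\end{table}

We keep the plan of~\cite{GHP21}. Two machines tie on a task, and we try to make the
winner take, in addition, a chain of tasks with geometrically decreasing costs. The
difficulty is that she may lose the tied task when her costs on the chain are changed.
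In~\cite{GHP21} this is handled by a large discount on the tied task, which brings the
second parameter, the constraint between the parameters, and the third case. We
instead let the machines tie on \emph{many} tasks. The chain has total cost below $1$,
so a discount of $1/N$ on each of $N$ tied tasks guarantees that the winner keeps one
of them (\cref{lem:tie}). One is all we need.

The other ingredients are borrowed, although we prove everything that we use. Dummy
tasks and the argument of \cref{lem:dummy} come from~\cite{CKV09}; see
also~\cite[Claim~1.1]{DS20}. The chain and the treatment of its first missing task
(our Case~2) come from~\cite{KV13}, and~\cite{DS20} explains how to append the chain
to other constructions. The estimate in \cref{lem:tie} is a many-task variant
of~\cite[Lemma~2]{GHP21}. Many identical tasks already appear in the lower bound
of~\cite{NR01}. Keeping tasks at zero or negligible cost until a machine has been
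singled out is a device of~\cite{DS20,CKK23}.

\section{Notation and Preliminaries}\label{sec:prelims}

\subsection{Unrelated Machine Scheduling}

An instance with $n$ machines and $m$ tasks is a \emph{cost matrix}
$t\in\mathbb{R}_{\geq0}^{n\times m}$. Machine $i$ needs time $t_i(S)=\sum_{e\in
S}t_{ie}$ for a set $S$ of tasks. A deterministic \emph{mechanism} maps each $t$ to a
partition $X_1(t),\dots,X_n(t)$ of the tasks and to payments $p_1(t),\dots,p_n(t)$. We
say that machine $i$ \emph{holds} the tasks of $X_i(t)$ in $t$.

\subsection{Truthfulness and Monotonicity}

Let $t$ and $t'$ differ only in row $i$, and write $X=X_i(t)$ and $X'=X_i(t')$. The
mechanism is \emph{truthful} if $p_i(t)-t_i(X)\geq p_i(t')-t_i(X')$ for all such
$i,t,t'$. Adding the same inequality with $t$ and $t'$ exchanged gives \emph{weak
monotonicity}:
\begin{equation}\label{eq:wmon}
\sum_{e\in X\setminus X'}(t_{ie}-t'_{ie})+\sum_{e\in X'\setminus X}(t'_{ie}-t_{ie})\leq0.
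\tag{WMON}
\end{equation}
It has the following standard consequence~\cite{NR01,CKV09}.

\begin{lemma}\label{lem:keep}
Suppose that, under a truthful mechanism, one machine (a) lowers her costs on some
tasks that she holds, (b) raises them on some tasks that she does not hold, and
otherwise changes them only on tasks that she holds both before and after. Then she
keeps every task in (a) and receives no task in (b).
\end{lemma}

\begin{proof}
Losing a task in (a) or gaining a task in (b) contributes a positive term
to~\eqref{eq:wmon}. All other terms are zero.
\end{proof}

\subsection{Approximation Ratio}

The \emph{makespan} of a partition $X_1,\dots,X_n$ is $\max_i t_i(X_i)$, and $\opt(t)$
is its minimum over all partitions. A mechanism has \emph{approximation ratio} $\rho$
if its makespan is at most $\rho\opt(t)$ for every $t$. From now on, fix a truthful
mechanism with a finite ratio $\rho$.

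In all our matrices, each entry either lies in $[0,1]$ or equals $\rho m+1$, which we
write as $\infty$. Every task has some entry in $[0,1]$. Hence $\opt\leq m$, and the
mechanism never assigns a task at cost $\infty$. A \emph{dummy} task of machine $i$ is
one that costs $\infty$ on all other machines, so she always holds it.

\begin{lemma}\label{lem:dummy}
Suppose that in $t$ machine $i$ has a dummy task of cost $0$ and holds a set $S$ of
tasks of positive cost. If $S$ and all the tasks that she does not hold can together
be scheduled on the other machines with makespan at most $z\in(0,1]$, then
$t_i(S)\leq(\rho-1)z$.
\end{lemma}

\begin{proof}
Multiply her costs on $S$ by some $\lambda\in(0,1)$, raise the cost of her dummy to
$z$, and set her costs on the other tasks that she holds to $0$. By \cref{lem:keep}
she keeps $S$, as well as the dummy. The new optimum is at most $z$: give her
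$X_i(t)\setminus S$ and use the assumed schedule for the rest. Thus
$z+\lambda t_i(S)\leq\rho z$. Let $\lambda\to1$.
\end{proof}

\section{Lower Bound}\label{sec:lower-bound}

Let $n,N\geq3$ be integers and let $m\geq3n+2N$. Put $a=a_n$ and $\eps=1/N$. The
initial matrix $A_0$ has the following tasks, with all unspecified costs equal to
$\infty$.
\begin{itemize}
\item Every machine has one dummy task, of cost $0$.
\item For $j=1,\dots,n-2$ there are two \emph{chain} tasks $c_j$ and $c'_j$, each
costing $a^{1-j}$ on machine $j+2$. Task $c_j$ costs $0$ on machine $1$, and $c'_j$
costs $0$ on machine $2$.
\item The remaining tasks, at least $2N$ of them, are \emph{shared}. Each costs
$1-\eps$ on machines $1$ and $2$.
\end{itemize}
For example, for $n=4$ the matrix is as follows, with the dummy tasks omitted:
\[
\begin{array}{c|ccc|cc|cc}
\text{machine} & \multicolumn{3}{c|}{\text{shared}} & c_1 & c_2 & c'_1 & c'_2\\
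\hline
1 & 1-\eps & \cdots & 1-\eps & 0 & 0 & \infty & \infty\\
2 & 1-\eps & \cdots & 1-\eps & \infty & \infty & 0 & 0\\
3 & \infty & \cdots & \infty & 1 & \infty & 1 & \infty\\
4 & \infty & \cdots & \infty & \infty & a^{-1} & \infty & a^{-1}
\end{array}
\]
One of the first two machines holds at least $N$ shared tasks. Exchanging these two
machines and their chains leaves $A_0$ unchanged, so we may assume that it is
machine~$1$. Obtain $A_1$ by lowering her cost to $1-2\eps$ on $N$ shared tasks that
she holds, and raising her cost on each $c_j$ to $(1-2\eps)a^{-j}$.

\begin{lemma}\label{lem:tie}
In $A_1$, machine $1$ holds a shared task $c_0$ that costs her $1-2\eps$.
\end{lemma}

\begin{proof}
Otherwise she loses all $N$ discounted tasks, and they contribute $N\eps=1$
to~\eqref{eq:wmon}. Each $c_j$ contributes at least $-a^{-j}$, and no other cost has
changed. By~\eqref{eq:a}, the left-hand side of~\eqref{eq:wmon} is then at least
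$1-\sum_{j=1}^{n-2}a^{-j}=2-a>0$, a contradiction.
\end{proof}

Next, obtain $A_2$ from $A_1$ by changing the costs of machine $2$ on the shared
tasks: to $0$ on those that she holds, and to $1$ on the others. By \cref{lem:keep}
she receives none of the latter, so these stay with machine $1$. Therefore, in $A_2$,
\begin{equation}\label{eq:star}
\begin{gathered}
\text{machine $1$ holds $c_0$, and every shared task}\\
\text{is held by machine $1$ or costs $0$ on machine $2$.}
\end{gathered}
\tag{$\ast$}
\end{equation}
We distinguish two cases, according to the allocation of $c_1,\dots,c_{n-2}$ in $A_2$.

\subsection{Case 1: Machine 1 holds her whole chain}

Let $S=\{c_0,c_1,\dots,c_{n-2}\}$. Placing each $c_j\in S$ on machine $j+2$ schedules
$S$ with makespan $1$. Every task that machine $1$ does not hold costs $0$ on some
other machine, by~\eqref{eq:star} and the construction. So \cref{lem:dummy}, with
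$i=1$ and $z=1$, gives
\[
\rho-1\geq(1-2\eps)\bigl(1+a^{-1}+\dots+a^{-(n-2)}\bigr)=(1-2\eps)a.
\]

\subsection{Case 2: Machine 1 misses a task of her chain}

Let $j\geq1$ be the smallest index for which she does not hold $c_j$. Set her costs to
$0$ on all the tasks that she holds, and raise her cost on $c_j$ to $a^{-j}$. By
\cref{lem:keep} she does not receive $c_j$, so machine $j+2$ holds it, at cost
$a^{1-j}$.

In this new matrix, place $c_j$ on machine $1$ and each $c_k$ with $k>j$ on machine
$k+2$. This has makespan $a^{-j}$. All other tasks can be added at cost $0$: the tasks
$c_1,\dots,c_{j-1}$ on machine~$1$, the tasks $c'_k$ on machine~$2$, each shared task
on machine $1$ or $2$ by~\eqref{eq:star}, and the dummies on their owners. This
schedule gives machine $j+2$ nothing but her dummy. So \cref{lem:dummy}, with $i=j+2$,
$S=\{c_j\}$ and $z=a^{-j}$, gives
\[
\rho-1\geq\frac{a^{1-j}}{a^{-j}}=a.
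\]

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $n,N\geq3$ be integers. Every deterministic truthful mechanism for $n$ unrelated
machines and $m\geq3n+2N$ tasks has approximation ratio at least $1+(1-2/N)\,a_n$. If
the number of tasks is unrestricted, the ratio is at least $1+a_n$, and this bound
increases to $3$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Both cases above give $\rho\geq1+(1-2/N)\,a_n$. Letting $N\to\infty$ gives $1+a_n$.
For fixed $a\in(1,2)$, the right-hand side of~\eqref{eq:a} increases with $n$ and
tends to $a/(a-1)>a$. Hence $a_n$ increases to $2$.
\end{proof}

\begin{corollary}\label{cor:ghp}
With at least $3n+200$ tasks, every deterministic truthful mechanism has approximation
ratio greater than $1+\sqrt2$ if $n=3$, and greater than $\rho^\ast\approx2.755$ if
$n\geq4$. In particular, all the lower bounds of~\cite{GHP21} in \cref{table:bounds}
hold.
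\end{corollary}

\begin{proof}
Take $N=100$. We have $a_3=(1+\sqrt5)/2>1.6$, so for $n=3$ the ratio exceeds $2.56$.
Since $1+1.8^{-1}+1.8^{-2}>1.8$, we have $a_n\geq a_4>1.8$ for $n\geq4$, and then the
ratio exceeds $2.76$. Finally, $\rho^\ast<2.76$ by~\eqref{eq:cubic}, because
$1.76\cdot0.76^2>1$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ACKKS26}
G.~Anastasiadis, G.~Christodoulou, E.~Koutsoupias, A.~Kov\'acs, and C.~Schecker.
Tight bounds for fractional and randomized truthful scheduling.
arXiv:2611.06642, 2026.

\bibitem{CKK21}
G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs.
On the Nisan-Ronen conjecture.
In \emph{Proceedings of FOCS}, 2021. arXiv:2011.14434.

\bibitem{CKK23}
G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs.
A proof of the Nisan-Ronen conjecture.
In \emph{Proceedings of STOC}, 2023. arXiv:2301.11905.

\bibitem{CKV09}
G.~Christodoulou, E.~Koutsoupias, and A.~Vidali.
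A lower bound for scheduling mechanisms.
\emph{Algorithmica}, 55(4):729--740, 2009.

\bibitem{DS20}
S.~Dobzinski and A.~Shaulker.
Improved lower bounds for truthful scheduling.
arXiv:2007.04362, 2020.

\bibitem{GHP21}
Y.~Giannakopoulos, A.~Hammerl, and D.~Po\c{c}as.
A new lower bound for deterministic truthful scheduling.
\emph{Algorithmica}, 2021. doi:10.1007/s00453-021-00847-2. arXiv:2005.10054.

\bibitem{KV13}
E.~Koutsoupias and A.~Vidali.
A lower bound of $1+\varphi$ for truthful scheduling mechanisms.
\emph{Algorithmica}, 66(1):211--223, 2013.

\bibitem{Li26}
Y.~Li.
Sharp bounds for truthful-in-expectation scheduling.
arXiv:2611.05134, 2026.

\bibitem{NR01}
N.~Nisan and A.~Ronen.
Algorithmic mechanism design.
\emph{Games and Economic Behavior}, 35:166--196, 2001.

\bibitem{WXZ26}
W.~Wang, C.~Xu, and Y.~Zhang.
Tight analysis of randomized truthful scheduling: An $(m+1)/2$ lower bound.
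arXiv:2611.05142, 2026.

\end{thebibliography}

\end{document}
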